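# A ONE-INTEGRAL PROOF OF THE ESTIMATION GUARANTEE FOR GIBBS-RANDOMIZED ONLINE NONLINEAR CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the dynamics-estimation theorem for Gibbs-Randomized Model-Based Adaptive Control (`GR-MBAC`). The usual proof of such a theorem controls the noise by a Gaussian integral and the least eigenvalue of the Gram matrix by a separate covering or PAC-Bayesian argument. We show that the Gaussian integral does both jobs: one applies it to a quadratic with a penalty centered at twice the least eigenvector. This removes nets, the Paley–Zygmund inequality, and all imported concentration results. It also improves the dependence on the small-ball probability from quadratic to linear. We then derive the accompanying covariance and regret theorems in full.

## 1 INTRODUCTION

Consider the controlled system

$$x_{i+1}=f(x_i,u_i)+w_i,\qquad w_i\overset{\rm iid}{\sim}\mathcal N(0,\Sigma_w),\qquad 0\le i<H, \tag{1}$$

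where $x_i\in\mathbb R^{d_x}$, $u_i\in\mathbb R^{d_u}$, and neither $f$ nor $\Sigma_w\succ0$ is known. Anonymous (under review), called *the source* below, introduces `GR-MBAC` for this system and states three theorems about it in its main text. Theorem 1 bounds the error of the sampled dynamics parameter. Theorem 2 uses that bound to estimate $\Sigma_w$. Theorem 3 converts the resulting failure probabilities into regret by a telescoping sum. We treat Theorem 1 as the main theorem, because it contains the probabilistic difficulty, and we prove all three.

The known proofs of results like Theorem 1 draw on the following tools.

**(i) Covering arguments for curvature.** The source obtains a small-ball condition from the Paley–Zygmund inequality. It then imports a scalar tail bound, a net approximation lemma, and a covering estimate from Simchowitz et al. (2018, Proposition 2.5 and Lemmas 4.1 and D.1). Nets are also the route taken in tutorials (Matni & Tu, 2019; Ziemann et al., 2023), and they remain the standard one (Sattar et al., 2026, Section 4.3).

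**(ii) Relative entropy for curvature.** Oliveira (2016), Mourtada (2022), and Tu et al. (2022) replace nets by the PAC-Bayesian inequality. This requires choosing posteriors, bounding their relative entropy, and controlling a smoothing error.

**(iii) A separate argument for the noise.** The martingale noise term is handled by the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011), which is a Gaussian integral followed by Markov's inequality.

Our observation is that (iii) makes (i) and (ii) unnecessary here. The contributions are as follows.

- Lemma 2 deduces a least-eigenvalue bound from the mixture inequality in a few lines. This is the new step. It works because the mixture inequality allows the quadratic to depend on the whole sample, in particular on an eigenvector of the Gram matrix.
- Two uses of that inequality prove Theorem 1, with a weaker sample-size requirement and a larger curvature constant than in the source. The entire proof is Appendix B.1 together with Appendix C.1.
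- We prove Theorem 2 without the source's predictable truncation or the Hanson–Wright inequality. The source's proof of Theorem 3 is already a few lines long. We include it for completeness and claim no simplification of that last step.

Appendix A.2 gives detailed attributions.

## 2 PRELIMINARIES

Notation is collected in Appendix A.1. The first stage of `GR-MBAC` returns a gain $\widehat K$ and a matrix $\underline vI\preceq P\preceq\overline vI$, where $\underline v>0$. The three theorems concern the second stage, whose time starts at zero. Throughout, $\mathbb P$ and $\mathbb E$ are conditional on the first stage, and all tuning parameters are deterministic under this law. The objective is

$$\mathcal J^H(\pi)=\mathbb E\Big[\frac1H\sum_{i<H}c(x_i,u_i)+h(x_H)\Big],\qquad \mathcal J^{H,*}=\inf_\pi\mathcal J^H(\pi),$$

where the infimum runs over nonanticipating randomized policies.

**The second stage in brief.** The update times are $\mathcal T_H=\{2M,4M,\dots\}\cap[0,H-1]$. Each $t\in\mathcal T_H$ has a feature map $\phi^{(t)}$ with values in $\mathbb R^{d_t}$, a compact set $\Theta_t\subset\mathbb R^{d_x\times d_t}$, and models $f_\theta=f^{\rm pub}+\theta\phi^{(t)}$. Put $n_t=t-M-1$.

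1. *Fit.* Compute a minimizer $\widehat\theta_t$ over $\Theta_t$ of $s_t(\theta)=\sum_{i<n_t}\|x_{i+1}-f_\theta(x_i,u_i)\|^2$.
2. *Sample.* Build a separated set $\mathcal C_t\subset\Theta_t$ containing $\widehat\theta_t$. Its size is at most the corresponding packing number $\mathcal M_t$. Using an independent random seed, draw $\theta_t$ from the law $\mu_t(\theta)\propto e^{-\eta_ts_t(\theta)}$ on $\mathcal C_t$, where $\eta_t>0$.
3. *Estimate the covariance.* With $\mathcal I_s=\{n_s,\dots,s-2\}$ and $r_i=x_{i+1}-f_{\theta_s}(x_i,u_i)$ for $i\in\mathcal I_s$, set
$$\widehat\Sigma_{w,t}=\frac2t\sum_{s\le t}\sum_{i\in\mathcal I_s}r_ir_i^\top. \tag{2}$$
4. *Act.* Apply $u_i=\widehat Kx_i+u_{{\rm opt},i}+e_i^{\rm id}$. The planned action satisfies $\|u_{{\rm opt},i}\|\le B_{\rm ctl}$, and $e_i^{\rm id}\sim\mathcal N(0,\sigma_{{\rm id},i}^2I)$ is drawn afresh.

Call the resulting policy $\pi^{\rm A}$.

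**Assumption 1.** The map $f$ vanishes at the origin and is $\mathscr L$-Lipschitz in $u$. For given $0<q_2<q_1<1$, some pair $(K_\star,P_\star)$ in the first stage's search set satisfies $\|f(x,K_\star x)\|_{P_\star}\le(q_1-q_2)\|x\|_{P_\star}$ for all $x$.

As in the source, the second stage is analyzed after successful certification, meaning that

$$\|f(x,\widehat Kx)\|_P\le q_1\|x\|_P\qquad\text{for all }x. \tag{3}$$

Only Lemma 3, which serves Theorem 2, uses (3) or the Lipschitz condition.

Let $\mathscr H_i$ be the history up to and including $u_i$, and let $\mathscr H_{-1}$ be the first-stage history. The noise $w_i$ is independent of $\mathscr H_i$ and is $\mathscr H_{i+1}$-measurable. Successive conditioning therefore gives, for any finite sequence of $\mathscr H_i$-measurable vectors $y_i$,

$$\mathbb E\exp\sum_i\Big(y_i^\top w_i-\tfrac12y_i^\top\Sigma_wy_i\Big)=1. \tag{4}$$

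## 3 THEORETICAL RESULTS

Fix $t\in\mathcal T_H$. Write $n=n_t$, $d=d_t$, $\phi_i=\phi^{(t)}(x_i,u_i)$, and $G=\sum_{i<n}\phi_i\phi_i^\top$. All parameters below may depend on $t$. The sieve oracle is a deterministic $\theta_t^*\in\Theta_t$ whose errors $a_i=(f-f_{\theta_t^*})(x_i,u_i)$ satisfy

$$\mathbb P\Big(\sum_{i<n}\|a_i\|^2>n\Delta^2\Big)\le\alpha_{\rm app}. \tag{5}$$

**Assumption 2.** There are an integer $1\le k\le n$, matrices $\Gamma,\Gamma_{\rm up}\succ0$, and $\kappa\ge1$ with the following properties. First, $\mathbb EG\preceq n\Gamma_{\rm up}$. Second, for all $y\in\mathbb R^d$ and $0\le j\le n-k$, the moments $m_r=\frac1k\sum_{i=j}^{j+k-1}\mathbb E[|y^\top\phi_i|^r\mid\mathscr H_{j-1}]$ almost surely satisfy

$$m_2\ge y^\top\Gamma y,\qquad m_4\le\kappa m_2^2. \tag{6}$$

Set $p=1/(4\kappa)$.

**Remark 1.** The source's examples replace (6) by the small-ball condition

$$\frac1k\sum_{i=j}^{j+k-1}\mathbb P\big(2(y^\top\phi_i)^2\ge y^\top\Gamma y\mid\mathscr H_{j-1}\big)\ge p. \tag{7}$$

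Our proof covers this version too, for every $p\in(0,1]$.

Choose $\alpha_{\rm up},\delta_{\rm sb},\delta_{\rm mg}\in(0,1)$ and $\lambda,\epsilon_t>0$. With $\sigma^2=\|\Sigma_w\|_{\rm op}$, define

$$\begin{aligned}
\overline\Gamma&=\frac12\Gamma+\frac d{\alpha_{\rm up}}\Gamma_{\rm up},&
g&=\frac p{32}\,k\Big\lfloor\frac nk\Big\rfloor\lambda_{\min}(\Gamma),\\
\mathcal L&=d_x\log\det\Big(I+\frac{n\overline\Gamma}\lambda\Big)+2\log\frac1{\delta_{\rm mg}},\quad&
z&=\sqrt n\,\Delta+\sigma\sqrt{(1+\lambda/g)\mathcal L},
\end{aligned}$$

and $\mathfrak G=g\epsilon_t^2/2-2z^2$.

**Theorem 1.** *Suppose that (5) and Assumption 2 hold, and that*

$$n\ge\frac{10k}p\Big\{\log\frac1{\delta_{\rm sb}}+\frac d2\log\frac{81}p+\frac12\log\det(2\overline\Gamma\Gamma^{-1})\Big\}. \tag{8}$$

*Then*

$$\mathbb P(\|\theta_t-\theta_t^*\|_{\rm F}\ge\epsilon_t)\le\alpha_{\rm up}+\delta_{\rm sb}+\alpha_{\rm app}+\delta_{\rm mg}+\mathcal M_te^{-\eta_t\mathfrak G}. \tag{9}$$

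The proof is in Appendix C.1.

**Remark 2.** The source assumes

$$n\ge\frac{10k}{p^2}\Big\{\log\frac1{\delta_{\rm sb}}+2d\log\frac{10}p+\log\det(2\overline\Gamma\Gamma^{-1})\Big\}.$$

This implies (8) term by term, since $p\le1$ and $2\overline\Gamma\succeq\Gamma$. Its conclusion is (9) with $pg$ in place of $g$. Since $\mathfrak G$ increases with $g$, Theorem 1 implies the source's theorem with its exact constants.

For the covariance bound, fix $\alpha\in(0,1)$ and $\zeta>0$. Let $\mathcal B_s=\{\|x\|_\infty\le R_{x,s},\ \|u\|_\infty\le R_{u,s}\}$ be the source's state–action boxes, whose radii are given in Appendix B.2. Let $\bar q_s$ be any upper bound on $\mathbb P(\|\theta_s-\theta_s^*\|_{\rm F}>\epsilon_s)$. Theorem 1 supplies one at each update where (8) holds. Put $\sigma_\infty^2=\max_j[\Sigma_w]_{jj}$ and

$$\begin{aligned}
&\varrho_s=\sup_{\mathcal B_s}\|f-f_{\theta_s^*}\|,\quad \bar d_s=\sup_{\mathcal B_s}\|\phi^{(s)}\|,\quad
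L_s=\varrho_s+\bar d_s\epsilon_s,\quad U_s=\varrho_s+\bar d_s\operatorname{diam}_{\rm op}\Theta_s,\\
&\beta_t=\frac{2M}t\sum_{s\le t}L_s^2,\qquad \Lambda_t=\frac{2M}{t\zeta}\sum_{s\le t}U_s^2\bar q_s,\qquad V_{\rm cr}=\frac{t\sigma_\infty^2(\beta_t+\zeta)}2.
\end{aligned}$$

**Theorem 2.** *Under Assumption 1 and (3), for every $\omega>0$,*

$$\begin{aligned}
\mathbb P\big(\|\widehat\Sigma_{w,t}-\Sigma_w\|_{\rm op}>\beta_t+\zeta+2\omega\big)
\le{}&\alpha+\min\{1,\Lambda_t\}+2d_x^2\exp\Big(-\frac{t^2\omega^2}{32d_x^2V_{\rm cr}}\Big)\\
&+3^{d_x}\exp\Big(-\frac t8\min\Big\{\frac{\omega^2}{8\sigma^4},\frac\omega{4\sigma^2}\Big\}\Big).
\end{aligned} \tag{10}$$

This is the source's bound with $\omega=\epsilon_t^{\rm cov}$, with $3^{d_x}$ in place of $2\cdot9^{d_x}$, and with the value $1/8$ for its unspecified universal constant. The proof is in Appendix C.2.

For the regret bound, set $V_H^*=h$ and

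$$\mathsf Q_i(x,u)=\frac{c(x,u)}H+\mathbb E_wV_{i+1}^*(f(x,u)+w),\qquad V_i^*(x)=\inf_u\mathsf Q_i(x,u).$$

As in the source, these functions are taken to be measurable and integrable along the trajectories considered. The Bellman residual is $\mathcal D_i=\mathsf Q_i(x_i,u_i)-V_i^*(x_i)\ge0$.

Let $T_s=\{i:s\le i<\min(s+2M,H)\}$. Fix two error tolerances and a compact set $\mathcal K_s$ for each update. Let $\mathcal G_s$ be the event that $\|\theta_s-\theta_s^*\|_{\rm F}$ and $\|\widehat\Sigma_{w,s}-\Sigma_w\|_{\rm op}$ are within their tolerances and that $(x_i,u_i)\in\mathcal K_s$ for all $i\in T_s$. Write $\delta_s=\mathbb P(\mathcal G_s^c)$.

**Assumption 3.** There are $\nu>1$ and constants $\beta_s^{\rm Bell},C_s^{\rm id}\ge0$ such that, under $\pi^{\rm A}$,

$$\mathcal D_i\le\beta_s^{\rm Bell}+C_s^{\rm id}\|e_i^{\rm id}\|^2\quad\text{on }\mathcal G_s,\qquad i\in T_s,\ s\in\mathcal T_H.$$

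Both $C_s^{\rm bad}=\max_{i\in T_s}\|\mathcal D_i\|_{L^\nu}$ and $B_0^{\rm init}=\sum_{i\in T_0}\mathbb E\mathcal D_i$ are finite.

**Theorem 3.** *Under Assumption 3,*

$$\mathcal J^H(\pi^{\rm A})-\mathcal J^{H,*}\le B_0^{\rm init}+\sum_{s\in\mathcal T_H}\sum_{i\in T_s}\Big(\beta_s^{\rm Bell}+d_uC_s^{\rm id}\sigma_{{\rm id},i}^2+C_s^{\rm bad}\delta_s^{1-1/\nu}\Big). \tag{11}$$

The right side is the source's $\mathrm{Err}_{\exp}(H)$, and the proof is in Appendix C.3. With the tolerances of Theorems 1 and 2, $\delta_s$ is at most the sum of the bounds (9) and (10) and the probability of leaving $\mathcal K_s$ during $T_s$. We do not revisit the first-stage success probability, the planner, or the source's model-specific rates.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24, 2011.

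Anonymous. A unified framework for learning, stabilization, and optimization in online nonlinear control. Under review at ICLR 2027.

V. H. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes: Limit Theory and Statistical Applications*. Springer, 2009.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *International Conference on Machine Learning*, 2002.

N. Matni and S. Tu. A tutorial on concentration bounds for system identification. arXiv:1906.11395, 2019.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022. arXiv:1912.10754.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016. arXiv:1312.2903.

H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 1970.

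Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, and S. Dean. Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338, 2026.

M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *Conference on Learning Theory*, 2018.

L. Simpson, K. Baumgärtner, J. Köhler, and M. Diehl. Finite-sample bounds for multi-output system identification. arXiv:2603.19073, 2026.

S. Tu, R. Frostig, and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.

I. Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.

I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas. A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873, 2023.

## A NOTATION AND LITERATURE

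### A.1 Notation

For vectors, $\|\cdot\|$ is the Euclidean norm and $\|x\|_P^2=x^\top Px$. For matrices, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_\infty$ are the Frobenius, spectral, and maximum absolute row-sum norms. The symbol $\preceq$ denotes the positive semidefinite order. A sum over $s\le t$ runs over update times only.

### A.2 Related work

**Mixtures.** Lemma 1 is the classical method of mixtures (Robbins & Siegmund, 1970; de la Peña et al., 2009; Abbasi-Yadkori et al., 2011), stated for a general random quadratic. Its use for the noise is standard. Simpson et al. (2026) give a multi-output treatment, and Ziemann (2024) gives a PAC-Bayesian derivation. In both, a lower bound on the Gram matrix must be supplied separately.

**Least eigenvalues.** Averaging exponential moments over directions, instead of taking a union bound, is the idea behind the PAC-Bayesian proofs of Oliveira (2016), Mourtada (2022), and Tu et al. (2022, Lemma B.20). These are the closest precedents for Lemma 2. Their hypotheses differ from ours, and some of their conclusions are sharper. For example, Oliveira obtains a nearly isometric lower bound for independent data. Our penalty makes the average an exact Gaussian integral, so there is no entropy or smoothing error to estimate. We know of no earlier use of this reduction.

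**Other borrowed steps.** Blocking and condition (7) come from Simchowitz et al. (2018). The second-order bound on the Laplace transform of a nonnegative variable is standard and is also used by Oliveira. The trace bound, loss comparison, Gibbs comparison, trajectory envelope, and covariance decomposition follow the source. Step 3 of Appendix C.2 is an averaged form of the usual volumetric argument. The identity in Appendix C.3 is the performance-difference identity (Kakade & Langford, 2002).

## B AUXILIARY RESULTS

### B.1 One Gaussian integral

**Lemma 1.** *Let $Q(v)=v^\top Cv+\ell^\top v+c_0$ be a quadratic on $\mathbb R^D$ with random coefficients and $C\succeq0$. Suppose that $\mathbb Ee^{-Q(v)}\le1$ for each fixed $v$. Then, for $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\min_v\{Q(v)+\lambda\|v\|^2\}\ge-\frac12\log\det(I+C/\lambda)-\log\frac1\delta.$$

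*Proof.* Completing the square gives

$$\Big(\frac\lambda\pi\Big)^{D/2}\int e^{-Q(v)-\lambda\|v\|^2}\,dv=\frac{\exp(-\min_v\{Q(v)+\lambda\|v\|^2\})}{\sqrt{\det(I+C/\lambda)}}.$$

The left side has mean at most one by Tonelli's theorem. Apply Markov's inequality. □

**Lemma 2.** *Let $A\succeq0$ be a random matrix and let $\gamma>0$. Suppose that $\mathbb Ee^{-v^\top Av}\le e^{-\gamma}$ for each fixed unit vector $v$. Then, with probability at least $1-\delta$,*

$$4\lambda_{\min}(A)\ge\frac{3\gamma}4-\frac12\log\det\Big(17I+\frac{16A}\gamma\Big)-\log\frac1\delta.$$

*Proof.* Let $\xi$ be a measurably chosen unit eigenvector for $\lambda_{\min}(A)$, and put

$$Q(v)=v^\top Av+\gamma\big(\|v-2\xi\|^2-1\big).$$

If $\|v\|\le1$, then $\|v-2\xi\|\ge1$, so $Q(v)\ge0$. If $\|v\|>1$, then $\mathbb Ee^{-Q(v)}\le e^\gamma\,\mathbb Ee^{-v^\top Av/\|v\|^2}\le1$. Thus Lemma 1 applies with $C=A+\gamma I$. Take $\lambda=\gamma/16$ and evaluate at $v=2\xi$, where $Q(v)+\lambda\|v\|^2=4\lambda_{\min}(A)-3\gamma/4$. □

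### B.2 The boxes used in Theorem 2

Let $q_0=\inf\{r\ge0:\mathbb P(\|x_0\|_P^2>r)\le\alpha/2\}$ and $\bar\sigma_s=\max_{i\le s}\sigma_{{\rm id},i}$. With its constants written out, the source's radii are given by

$$\begin{aligned}
\ell_s&=\log\frac{2\pi^2(d_x+d_u)(s+1)^2}{3\alpha},&
E_s&=\mathscr L^2(2B_{\rm ctl}^2+4d_u\bar\sigma_s^2\ell_s)+2d_x\sigma_\infty^2\ell_s,\\
R_{x,s}^2&=\frac1{\underline v}\Big[q_0+\frac{4\overline v(1+q_1^2)}{(1-q_1^2)^2}E_s\Big],\quad&
R_{u,s}&=\|\widehat K\|_\infty R_{x,s}+B_{\rm ctl}+\bar\sigma_s\sqrt{2\ell_s}.
\end{aligned}$$

**Lemma 3.** *Under Assumption 1 and (3), with probability at least $1-\alpha$, we have $(x_i,u_i)\in\mathcal B_s$ for all $i\le s<H$.*

*Proof.* Consider the event that $\|x_0\|_P^2\le q_0$ and that, for all $i$,

$$\|w_i\|_\infty\le\sigma_\infty\sqrt{2\ell_i},\qquad \|e_i^{\rm id}\|_\infty\le\sigma_{{\rm id},i}\sqrt{2\ell_i}.$$

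By the scalar Gaussian tail bound, it fails with probability at most $\alpha/2+\sum_{i\ge0}2(d_x+d_u)e^{-\ell_i}=\alpha$. On this event, for $i<s$,

$$\|x_{i+1}\|_P\le q_1\|x_i\|_P+\sqrt{\overline v}\big(\mathscr L\|u_i-\widehat Kx_i\|+\|w_i\|\big)\le q_1\|x_i\|_P+\sqrt{2\overline vE_s}.$$

By induction, $\|x_i\|_P^2\le\max\{q_0,\,2\overline vE_s/(1-q_1)^2\}$ for $i\le s$. This is at most $\underline vR_{x,s}^2$, since $(1+q_1)^2\le2(1+q_1^2)$. The action bound follows from the formula for $u_i$. □

## C MATHEMATICAL PROOFS

### C.1 Proof of Theorem 1

**Step 1: bound the Gram matrix.** Put

$$N=\lfloor n/k\rfloor,\qquad \gamma=\frac{pN}2,\qquad A=\frac2k\Gamma^{-1/2}G\Gamma^{-1/2},\qquad B=2\Gamma^{-1/2}\overline\Gamma\Gamma^{-1/2}\succeq I.$$

Fix a unit vector $v$ and set $y=\Gamma^{-1/2}v$, so that $y^\top\Gamma y=1$. For a block starting at $j$, let $Z=\frac2k\sum_{i=j}^{j+k-1}(y^\top\phi_i)^2$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathscr H_{j-1}]$.

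- Under (6), $\bar Z=\mathbb E_jZ\ge2$, and $\mathbb E_jZ^2\le4m_4\le\kappa\bar Z^2$ by convexity. With $a=1/(\kappa\bar Z)\le1$,
$$\mathbb E_je^{-Z}\le\mathbb E_je^{-aZ}\le1-a\bar Z+\tfrac12a^2\kappa\bar Z^2=1-2p.$$
- Under (7), $Z$ is at least the fraction $F\in[0,1]$ of indices in the block with $2(y^\top\phi_i)^2\ge1$. Hence $\mathbb E_je^{-Z}\le\mathbb E_j(1-F/2)\le1-p/2$.

In either case $\mathbb E_je^{-Z}\le e^{-p/2}$. Conditioning successively on the $N$ disjoint blocks gives $\mathbb Ee^{-v^\top Av}\le e^{-\gamma}$, which is the hypothesis of Lemma 2.

Next, $\mathbb E\operatorname{tr}(\Gamma_{\rm up}^{-1}G)\le nd$. By Markov's inequality, $G\preceq(nd/\alpha_{\rm up})\Gamma_{\rm up}\preceq n\overline\Gamma$ outside an event of probability at most $\alpha_{\rm up}$. Condition (8) forces $n\ge10k$, so $N\ge4n/(5k)$. Whenever $G\preceq n\overline\Gamma$, we therefore have $A\preceq2NB$ and $17I+16A/\gamma\preceq81B/p$. Moreover, (8) gives

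$$\frac12\log\det\frac{81B}p+\log\frac1{\delta_{\rm sb}}\le\frac{pn}{10k}\le\frac\gamma4.$$

Outside a further event of probability at most $\delta_{\rm sb}$, Lemma 2 now yields $\lambda_{\min}(A)\ge\gamma/8$, that is, $G\succeq(pkN/32)\Gamma$. Thus, with probability at least $1-\alpha_{\rm up}-\delta_{\rm sb}$,

$$gI\preceq G\preceq n\overline\Gamma. \tag{12}$$

**Step 2: bound the noise with the same integral.** For $b\in\mathbb R^{d_x\times d}$, let

$$r(b)^2=\sum_{i<n}\|b\phi_i\|^2,\qquad W(b)=\sum_{i<n}w_i^\top b\phi_i,\qquad Q(b)=\frac{r(b)^2-2W(b)}{2\sigma^2}.$$

Equation (4) with $y_i=b\phi_i/\sigma^2$ gives $\mathbb Ee^{-Q(b)}\le1$. The quadratic part of $Q$ is block diagonal, with one copy of $G/(2\sigma^2)$ for each row of $b$. Apply Lemma 1 with parameter $\lambda/(2\sigma^2)$. Outside an event of probability at most $\delta_{\rm mg}$, (12) then implies

$$2W(b)\le r(b)^2+\lambda\|b\|_{\rm F}^2+\sigma^2\mathcal L\le(1+\lambda/g)\,r(b)^2+\sigma^2\mathcal L\qquad\text{for all }b.$$

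Replace $b$ by $\rho b$, divide by $2\rho$, and take the infimum over $\rho>0$. This gives

$$W(b)\le\sigma\sqrt{(1+\lambda/g)\mathcal L}\;r(b)\qquad\text{for all }b. \tag{13}$$

**Step 3: compare Gibbs weights.** Let $\mathcal E$ be the event that (12) and (13) hold and $\sum_{i<n}\|a_i\|^2\le n\Delta^2$. Then $\mathbb P(\mathcal E^c)\le\alpha_{\rm up}+\delta_{\rm sb}+\delta_{\rm mg}+\alpha_{\rm app}$.

On $\mathcal E$, take any $\theta=\theta_t^*+b\in\mathcal C_t$ with $\|b\|_{\rm F}\ge\epsilon_t$. By Cauchy–Schwarz,

$$s_t(\theta)-s_t(\theta_t^*)=r(b)^2-2W(b)-2\sum_{i<n}a_i^\top b\phi_i\ge r(b)^2-2z\,r(b)\ge\tfrac12r(b)^2-2z^2\ge\mathfrak G.$$

Since $\widehat\theta_t\in\mathcal C_t$ and $s_t(\widehat\theta_t)\le s_t(\theta_t^*)$, we get $\mu_t(\theta)\le\mu_t(\theta)/\mu_t(\widehat\theta_t)\le e^{-\eta_t\mathfrak G}$. The total mass of all such $\theta$ is therefore at most $\mathcal M_te^{-\eta_t\mathfrak G}$ on $\mathcal E$, and it is at most one elsewhere. Taking expectations proves (9). □

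### C.2 Proof of Theorem 2

All sums over $i$ in this proof run over the $t/2$ indices in $\bigcup_{s\le t}\mathcal I_s$. For $i\in\mathcal I_s$, let $b_i=(f-f_{\theta_s})(x_i,u_i)$. Then $r_i=w_i+b_i$, and (2) gives

$$\widehat\Sigma_{w,t}-\Sigma_w=\frac2t\sum_ib_ib_i^\top+\frac2t(X+X^\top)+S, \tag{14}$$

where $X=\sum_iw_ib_i^\top$ and $S=\frac2t\sum_i(w_iw_i^\top-\Sigma_w)$.

**Step 1: bound the model error.** On the event of Lemma 3,

$$\frac2t\sum_i\|b_i\|^2\le\beta_t+\frac{2M}t\sum_{s\le t}U_s^2\,\mathbf 1\{\|\theta_s-\theta_s^*\|_{\rm F}>\epsilon_s\}.$$

By Markov's inequality, the event $\mathcal F=\{\frac2t\sum_i\|b_i\|^2\le\beta_t+\zeta\}$ fails with probability at most $\alpha+\min\{1,\Lambda_t\}$. On $\mathcal F$, the first term of (14) has norm at most $\beta_t+\zeta$.

**Step 2: bound the cross term.** Add all the Gibbs seeds to every $\mathscr H_i$. They are independent of the noise, so (4) remains valid. The parameter $\theta_s$ depends only on its seed and the data through $x_{n_s}$, and $i\ge n_s$ for $i\in\mathcal I_s$. Hence $b_i$ is adapted to the enlarged filtration.

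Fix an entry $(j,l)$ and $\rho>0$. In (4), take $y_i$ to be $\pm\rho[b_i]_l$ times the $j$th coordinate vector. On $\mathcal F$ we have $\sum_iy_i^\top\Sigma_wy_i\le\rho^2V_{\rm cr}$. Markov's inequality gives, for $a>0$,

$$\mathbb P(|X_{jl}|>a,\ \mathcal F)\le2\inf_{\rho>0}e^{-\rho a+\rho^2V_{\rm cr}/2}=2e^{-a^2/(2V_{\rm cr})}.$$

Take $a=t\omega/(4d_x)$. If all entries satisfy $|X_{jl}|\le a$, the second term of (14) has norm at most $\omega$. A union bound over the entries gives the third term of (10).

**Step 3: bound the pure noise.** For a standard normal $Y$ and $|\rho|\le1/4$,

$$\log\mathbb Ee^{\rho(Y^2-1)}=\sum_{j\ge2}\frac{(2\rho)^j}{2j}\le2\rho^2.$$

For a fixed unit vector $v$, the variable $v^\top Sv$ is $v^\top\Sigma_wv$ times an average of $t/2$ independent copies of $Y^2-1$. Put $a=\omega/(2\sigma^2)$. The exponential Markov inequality with $\rho=\pm\min(a,1)/4$ gives

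$$\mathbb P(|v^\top Sv|>\omega/2)\le2\exp\big(-\tfrac t{16}\min\{a^2,a\}\big). \tag{15}$$

Now let $v$ be the direction of an independent uniform point in the ball of radius 3 about the origin. Let $\xi$ be a unit eigenvector of $S$ whose eigenvalue has the largest modulus. With conditional probability $2\cdot3^{-d_x}$, the point lies within distance one of $2\xi$ or $-2\xi$. In that case $(v^\top\xi)^2\ge3/4$, so $|v^\top Sv|\ge(\frac34-\frac14)\|S\|_{\rm op}$.

It follows that $2\cdot3^{-d_x}\,\mathbb P(\|S\|_{\rm op}>\omega)$ is at most the right side of (15). This gives the last term of (10). Combining the three steps in (14) completes the proof. □

### C.3 Proof of Theorem 3

Under any policy $\pi$, independence of the noise gives

$$\mathbb E\mathcal D_i=\mathbb E\big[c(x_i,u_i)/H+V_{i+1}^*(x_{i+1})-V_i^*(x_i)\big].$$

Summing over $i$ yields $\mathcal J^H(\pi)=\mathbb EV_0^*(x_0)+\sum_{i<H}\mathbb E\mathcal D_i$. Since $\mathcal D_i\ge0$, we have $\mathcal J^{H,*}\ge\mathbb EV_0^*(x_0)$. The regret of $\pi^{\rm A}$ is thus at most $\sum_{i<H}\mathbb E\mathcal D_i$.

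The indices in $T_0$ contribute $B_0^{\rm init}$. For $s\in\mathcal T_H$ and $i\in T_s$, Assumption 3 on $\mathcal G_s$ and Hölder's inequality on $\mathcal G_s^c$ give

$$\mathbb E\mathcal D_i\le\beta_s^{\rm Bell}+d_uC_s^{\rm id}\sigma_{{\rm id},i}^2+C_s^{\rm bad}\delta_s^{1-1/\nu}.$$

Adding these bounds proves (11). □
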